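# Exact error exponents for quantum decision problems in general position

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ copies of one of $r$ finite-dimensional quantum states, an output has to be produced, and a loss depending on the true state is charged. The output may itself be quantum. If the task is to guess the index, the best error exponent is the multiple quantum Chernoff bound. We determine the exponent for arbitrary states and every loss whose spaces of optimal outputs are in general position. This condition holds for almost all losses of given ranks, though usually not for those with classical outputs. The exponent is the smallest relative entropy radius of a set of hypotheses with no common optimal output. In particular, if the states are faithful and pairwise noncommuting, distinct nonorthogonal pure states can be prepared with an exponent strictly above the Chernoff bound. We also find the exponential rate of the Le Cam deficiency between $n$ copies of one experiment and $\kappa n$ copies of another, provided one of the two has pairwise linearly independent states and $\kappa>0$ avoids a countable set. This rate is a worst case over pairs, expressed through $\alpha$-$z$ Rényi divergences.

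## 1. Introduction

Let $P_1,\dots,P_r$ be distributions on a finite set, and suppose that one of finitely many actions must be chosen after $n$ i.i.d. observations. Normalize the loss so that, under each hypothesis, the best action costs nothing. Call a set $J$ of hypotheses *incompatible* if no action is best for all of them. The optimal risk then has the exponent

$$
\min_{J\text{ incompatible}}\ \min_Q\ \max_{i\in J}D(Q\|P_i), \tag{1.1}
$$

where $D$ is relative entropy (Park and Lee [20]). The reason is Sanov's theorem. An empirical distribution $Q$ has probability about $e^{-nD(Q\|P_i)}$, so the action should suit all hypotheses close to $Q$. For guessing the index, (1.1) is the multiple Chernoff bound of Salikhov [21]. Torgersen [22] obtained the same bound as the exponent of the deficiency with respect to the fully informative experiment.

For quantum states $\rho_1,\dots,\rho_r$, the problem of guessing the index is well understood. The binary exponent is the quantum Chernoff bound [1, 17]. Nussbaum and Szkoła [18] proved that its minimum over pairs is attainable for pairwise linearly independent states, and Li [12] removed that condition. Sharper finite-sample bounds are given in [4, 11].

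Less is known for other losses, and the quantum analog of (1.1) is left open in [20]. The obvious candidate is the same expression with quantum relative entropy. It fails already for testing two noncommuting faithful states, where it exceeds the Chernoff bound. For the problem of excluding one false hypothesis [15], Ji, Mishra, Mosonyi and Wilde [10] showed that it is an upper bound. For composite testing, even the minimum of the pairwise Chernoff bounds can be unattainable [16].

All these problems have classical outputs. In the quantum theory of comparison of experiments [6, 14], a decision rule is a channel and a loss is an observable. We show that in this wider class, the obvious candidate is the correct exponent for *every* finite set of states and *almost every* loss of given ranks (Theorem 1). Thus the quantum Chernoff bound belongs to an exceptional case, in which the desired outputs are exactly orthogonal. The same method gives the exponent of the deficiency with respect to a fixed experiment in general position (Theorem 2).

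Our second subject is the deficiency between two experiments that both grow with $n$. Large deviation bounds for this problem were obtained in [13] for two hypotheses, with achievability for commuting targets. Error-free conversion was related to $\alpha$-$z$ divergences in [23], for pairs of classical-quantum states with pure components. Theorem 3 gives the error exponent for any number of mixed states when either experiment satisfies the linear independence condition of [18], apart from countably many conversion rates. For orthogonal targets it reduces to Li's theorem.

Both constructions develop the idea of [18] that a good rule can be built once the Gram matrix of the relevant eigenvectors is under control. In Theorem 1 these eigenvectors need not be linearly independent. They become so after being tensored with the outputs that have to be avoided.

Section 2 states and discusses the results. Section 3 introduces the projections used throughout and proves the upper bounds for fixed outputs. Section 4 constructs the decision rule and proves Theorems 1 and 2. Section 5 studies pairs of states, and Section 6 proves Theorem 3.

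## 2. Notation and preliminaries

An *experiment* is a tuple $\Sigma=(\rho_1,\dots,\rho_r)$, $r\ge2$, of density matrices on $\mathbb C^d$. We write $\Sigma^{\otimes n}=(\rho_1^{\otimes n},\dots,\rho_r^{\otimes n})$ and $\mathcal H_n=(\mathbb C^d)^{\otimes n}$. A *channel* is a completely positive trace-preserving map. Subspaces are identified with their orthogonal projections, and $\rho^0$ is the support of $\rho$. Schatten norms are denoted by $\|\cdot\|_p$ and the operator norm by $\|\cdot\|$. We set $\min\emptyset=-\log0=\infty$.

A *decision problem* is given by positive semidefinite loss operators $L_1,\dots,L_r$ on $\mathbb C^k$ with nonzero kernels $T_i$. Arbitrary Hermitian losses take this form after their smallest eigenvalues are subtracted. A *decision rule* is a channel $\Phi$ from $\mathcal H_n$ to $\mathbb C^k$, and

$$
\mathrm{Risk}_i(\Phi)=\operatorname{tr}[L_i\Phi(\rho_i^{\otimes n})],\qquad
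R_n=\min_\Phi\max_i\mathrm{Risk}_i(\Phi).
$$

The Bayes risk for a strictly positive prior has the same exponent as $R_n$. Multiple testing is the case $L_i=\mathbf 1-|i\rangle\langle i|$, and exclusion is the case $L_i=|i\rangle\langle i|$.

The *deficiency* of $\Sigma$ with respect to $\Sigma'=(\sigma_1,\dots,\sigma_r)$ is

$$
\delta(\Sigma,\Sigma')=\min_\Phi\max_i\tfrac12\|\Phi(\rho_i)-\sigma_i\|_1 .
$$

In this context $T_i$ denotes the support of $\sigma_i$.

For $J\subset\{1,\dots,r\}$ let $T_J=\bigcap_{i\in J}T_i$, with $T_\emptyset=\mathbb C^k$. Call $J$ *compatible* if $T_J\neq\{0\}$. Let $D(\omega\|\rho)=\operatorname{tr}[\omega(\log\omega-\log\rho)]$, which is infinite unless $\omega^0\le\rho^0$. With $\omega$ ranging over the states on $\mathbb C^d$, define

$$
\xi_{\rm RE}(J)=\min_\omega\max_{i\in J}D(\omega\|\rho_i),\qquad
\xi(\Sigma,T)=\min_{J\text{ incompatible}}\xi_{\rm RE}(J).
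$$

For faithful states, the Gibbs variational principle and the minimax theorem give

$$
\xi_{\rm RE}(J)=-\log\min_s\operatorname{tr}\exp\Big(\sum_{i\in J}s_i\log\rho_i\Big), \tag{2.1}
$$

where $s$ ranges over probability vectors. This is the log-Euclidean Chernoff divergence of [10].

**Condition (GP).**

(a) For every compatible $J$, the sum of the subspaces $T_i^\perp$, $i\in J$, is direct.

(b) For compatible $J$ and $J'$, the subspaces $T_J$ and $T_{J'}$ are not orthogonal.

The condition places no restriction on the states $\rho_i$.

**Theorem 1.** *Let $\Sigma$ be arbitrary, and let the kernels of $L_1,\dots,L_r$ satisfy (GP). Then*

$$
\lim_{n\to\infty}-\frac1n\log R_n=\xi(\Sigma,T).
$$

*More generally, given $E_1,\dots,E_r\in(0,\infty)$, there are rules $\Phi_n$ with $\liminf_n-\frac1n\log\mathrm{Risk}_i(\Phi_n)\ge E_i$ for all $i$ if and only if the set $\{i:D(\omega\|\rho_i)<E_i\}$ is compatible for every state $\omega$.*

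**Theorem 2.** *Let the states of $\Sigma$ be distinct, and let the supports of the states of $\Sigma'$ satisfy (GP). Then*

$$
\lim_{n\to\infty}-\frac1n\log\delta(\Sigma^{\otimes n},\Sigma')
=\min\Big\{\xi(\Sigma,T),\ \min_{i,j:\,T_i\not\subset T_j}D(\rho_i\|\rho_j)\Big\}.
$$

To treat growing targets, associate with two states the function

$$
f_{\rho,\rho'}(s,t)=-2\log\big\|\rho^{s/2}(\rho')^{t/2}\big\|_{2/(s+t)},\qquad (s,t)\in[0,1]^2 .
$$

It is additive under tensor products, and nondecreasing in each variable by Hölder's inequality. Unless the states are orthogonal, it is finite and continuous. Moreover $f_{\rho,\rho'}(0,0)\ge0$, with equality exactly when the supports have a nonzero intersection. Its maximum on the segment $\Delta=\{(\alpha,1-\alpha):0\le\alpha\le1\}$ is the quantum Chernoff bound

$$
\xi_{\rm QCB}(\rho,\rho')=-\log\min_{0\le\alpha\le1}\operatorname{tr}[\rho^\alpha(\rho')^{1-\alpha}].
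$$

Write $f_{ij}=f_{\rho_i,\rho_j}$ and $h_{ij}=f_{\sigma_i,\sigma_j}$. For $x\in[0,1]^2$ and $\kappa\ge0$ put

$$
\zeta_{ij}(x,\kappa)=\sup_{y\in\Delta,\ 0<\lambda\le1}
\frac{f_{ij}((1-\lambda)x+\lambda y)-(1-\lambda)\kappa h_{ij}(x)}{\lambda}. \tag{2.2}
$$

If $\rho_i\perp\rho_j$ or $\sigma_i\perp\sigma_j$, put instead $\zeta_{ij}(x,\kappa)=\xi_{\rm QCB}(\rho_i,\rho_j)$. Finally let

$$
\zeta(\kappa)=\min_{i<j}\ \inf_{x\in[0,1]^2}\zeta_{ij}(x,\kappa).
$$

This function takes values in $[0,\infty]$ and is nonincreasing, so it has at most countably many discontinuities.

**Condition (LI)** [18]. The supports of the states of the experiment intersect pairwise in $\{0\}$.

**Theorem 3.** *Let $m_n\ge1$ and $m_n/n\to\kappa\in[0,\infty)$.*

*(i) For arbitrary $\Sigma$ and $\Sigma'$,*

$$
\liminf_{n\to\infty}-\frac1n\log\delta(\Sigma^{\otimes n},\Sigma'^{\otimes m_n})\ge\zeta(\kappa).
$$

*(ii) Let $\kappa>0$ be a continuity point of $\zeta$. Suppose that $\Sigma$ or $\Sigma'$ satisfies (LI), or that $\zeta(\kappa)<\min_{i<j}\xi_{\rm RE}(\{i,j\})$. Then the limit exists and equals $\zeta(\kappa)$.*

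The case $\kappa=0$ also settles some problems outside (GP).

**Corollary 1.** *For arbitrary $\Sigma$ and $T_1,\dots,T_r$, let $\xi_{ij}=\xi_{\rm QCB}(\rho_i,\rho_j)$ if $T_i\perp T_j$, and $\xi_{ij}=\xi_{\rm RE}(\{i,j\})$ otherwise. Suppose that $\min_{i<j}\xi_{ij}$ is infinite, or is attained at a pair with $T_i\cap T_j=\{0\}$. Then it is the exponent of $R_n$ and of $\delta(\Sigma^{\otimes n},\Sigma')$. The assumption holds whenever $\Sigma$ satisfies (LI), and whenever the $T_i$ intersect pairwise in $\{0\}$.*

The following points put these results in context.

**1. General position is typical.** Fix the ranks $l_i<k$ of the $L_i$. Consider the tuples of kernels for which $\dim\sum_{i\in J}T_i^\perp=\min(k,\sum_{i\in J}l_i)$ for all $J$. They form a nonempty Zariski open subset of a product of complex Grassmannians, which is connected and has full measure. On this set (a) holds, and $J$ is compatible exactly when $\sum_{i\in J}l_i<k$. For compatible $J,J'$, the function $\operatorname{tr}[T_JT_{J'}]$ is real analytic there. It can be made nonzero by applying one invertible matrix to all $T_i$. Hence (b) fails only on a null set.

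For example, let $L_i=|\phi_i\rangle\langle\phi_i|$ for a basis $\phi_1,\dots,\phi_r$ of $\mathbb C^r$. For almost every basis the exponent is $\xi_{\rm RE}(\{1,\dots,r\})$. So the exclusion bound of [10] is attained after an arbitrarily small generic perturbation of the basis.

**2. The gain over measuring.** Let $L_i=\mathbf 1-|\psi_i\rangle\langle\psi_i|$ for distinct, pairwise nonorthogonal pure states. Then (GP) holds, and the exponent is $\min_{i<j}\xi_{\rm RE}(\{i,j\})$.

A rule that measures and then prepares a state yields a test: decide for the index under which the prepared state has least loss. Since $L_i+L_j$ is positive definite for $i\ne j$, the error of this test is at most a constant times the risk. Such rules therefore cannot exceed the multiple quantum Chernoff bound. By (2.1) and the strict Golden–Thompson inequality [9], they are suboptimal whenever the $\rho_i$ are faithful and pairwise noncommuting.

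For two qubit states with Bloch vectors of length $\tanh\beta$ at an angle $2\varphi\in(0,\pi)$,

$$
\xi_{\rm QCB}=-\log\Big(\cos^2\varphi+\frac{\sin^2\varphi}{\cosh\beta}\Big),\qquad
\xi_{\rm RE}=\log\frac{\cosh\beta}{\cosh(\beta\cos\varphi)} .
$$

As $\beta\to\infty$, the first stays bounded and the second diverges.

**3. Between the two exponents.** Let

$$
Q_{\alpha,z}(\rho,\rho')=\operatorname{tr}\big[(\rho^{\alpha/2z}(\rho')^{(1-\alpha)/z}\rho^{\alpha/2z})^z\big]
$$

be the trace functional of the $\alpha$-$z$ divergences [2]. Then $f(\alpha/z,(1-\alpha)/z)=-z^{-1}\log Q_{\alpha,z}$. For the pure targets above, $h_{ij}$ is the constant $c_{ij}=-\log|\langle\psi_i|\psi_j\rangle|^2$, and

$$
\zeta(\kappa)=\min_{i<j}\ \sup_{0\le\alpha\le1,\ z\ge1}\big[-\log Q_{\alpha,z}(\rho_i,\rho_j)-(z-1)\kappa c_{ij}\big].
$$

Here $z=1$ gives the Chernoff bound, and $z\to\infty$ corresponds to (2.1).

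**4. Limits of the results.** Neither part of (GP) can be dropped from Theorem 1. Binary testing satisfies (a) but not (b). For the other part, take $L_1=\mathbf 1-|\psi\rangle\langle\psi|$ and $L_2=L_3=\mathbf 1-|\psi'\rangle\langle\psi'|$ with a small nonzero overlap. If the second assertion of Theorem 1 held for all such losses, the Stein exponent of $\rho_1$ against $\{\rho_2,\rho_3\}$ would always be $\min_{j=2,3}D(\rho_1\|\rho_j)$, contrary to [16].

We do not determine the exponent of exclusion with classical outputs for general states. Nor do we determine the rate in Theorem 3 when $\zeta(\kappa)$ is finite and the assumptions of part (ii) fail.

## 3. Relative entropy neighborhoods

Call an operator on $\mathcal H_n$ *invariant* if it commutes with all permutations of the factors. The invariant operators form an algebra of dimension $\nu_n=\binom{n+d^2-1}{n}\le(n+1)^{d^2-1}$.

We use the universal state $\tau_n$ of [5, 8]. It is the marginal on $\mathcal H_n$ of the maximally mixed state on the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes n}$. It is a unitarily invariant mixture of states $\omega^{\otimes n}$. By Schur–Weyl duality it is a linear combination of permutations, so it commutes with every invariant operator. Every invariant state has a symmetric purification and is therefore at most $\nu_n\tau_n$. In particular $\tau_n>0$, and

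$$
\|A\|\le\nu_n\operatorname{tr}[\tau_nA]\qquad\text{for invariant }A\ge0. \tag{3.1}
$$

For a state $\rho$ and $E>0$, let $S_n(\rho,E)$ be the projection onto the eigenspaces of $\rho^{\otimes n}-e^{-nE}\tau_n$ with nonnegative eigenvalues. It is invariant, commutes with $\rho^{\otimes n}$, and lies in its support. It satisfies

$$
\operatorname{tr}[\rho^{\otimes n}(\mathbf 1-S_n(\rho,E))]\le e^{-nE}. \tag{3.2}
$$

Tests of this kind are due to Hayashi [7, 8]. The set $B(\rho,E)=\{\omega:D(\omega\|\rho)\le E\}$ is compact, by lower semicontinuity.

Say that a sequence of invariant operators $0\le A_n\le\mathbf 1$ is *carried by* a compact set $B$ of states if $\sup_{\omega\in F}\operatorname{tr}[\omega^{\otimes n}A_n]$ decays exponentially for every compact set of states $F$ disjoint from $B$.

**Lemma 1.** *(a) The sequence $S_n(\rho,E)$ is carried by $B(\rho,E)$.*

*(b) If $A_n$ and $A_n'$ are carried by disjoint compact sets, then $\|A_n^{1/2}(A'_n)^{1/2}\|$ decays exponentially.*

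*Proof.* (a) Let $0<s<1$. Since $\tau_n$ commutes with tensor powers,

$$
S_n(\rho,E)\le e^{nEs}\tau_n^{-s}(\rho^s)^{\otimes n},\qquad
\omega^{\otimes n}\tau_n^{-s}\le\nu_n(\omega^{1-s})^{\otimes n}.
$$

Hence

$$
\operatorname{tr}[\omega^{\otimes n}S_n(\rho,E)]\le\nu_n\big(e^{Es}\operatorname{tr}[\omega^{1-s}\rho^s]\big)^n.
$$

As $s\downarrow0$, the quantity $-s^{-1}\log\operatorname{tr}[\omega^{1-s}\rho^s]$ tends to $D(\omega\|\rho)$, also when the latter is infinite. For $\omega\notin B(\rho,E)$, the expression in parentheses is therefore below one for some $s$. By continuity it stays bounded away from one in a neighborhood of $\omega$. Finitely many such neighborhoods cover $F$.

(b) By (3.1), the commutation property of $\tau_n$, and the Cauchy–Schwarz inequality,

$$
\|A_n^{1/2}A_n'A_n^{1/2}\|\le\nu_n\operatorname{tr}[\tau_nA_nA_n']
\le\nu_n\sup_\omega\big(\operatorname{tr}[\omega^{\otimes n}A_n]\operatorname{tr}[\omega^{\otimes n}A_n']\big)^{1/2}.
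$$

The state space is the union of two compact sets, one disjoint from the first carrier and one from the second. So the supremum decays exponentially. ∎

The upper bounds rest on two known results about tests $0\le A_n\le\mathbf 1$.

- The strong converse to Stein's lemma [19]: if $E>D(\omega\|\rho)$ and $\operatorname{tr}[\rho^{\otimes n}A_n]\le e^{-nE}$ along a subsequence, then $\operatorname{tr}[\omega^{\otimes n}A_n]\to0$ along it.
- The Chernoff lower bound [17]: $\operatorname{tr}[\rho^{\otimes n}(\mathbf 1-A_n)]+\operatorname{tr}[\rho'^{\otimes n}A_n]\ge e^{-n\xi_{\rm QCB}(\rho,\rho')-o(n)}$.

Put $N_i=\mathbf 1-T_i$ and, for channels $\Phi_n$, let $e_{i,n}=\operatorname{tr}[N_i\Phi_n(\rho_i^{\otimes n})]$. In a decision problem, $\mathrm{Risk}_i(\Phi_n)$ lies between two positive multiples of $e_{i,n}$. For a fixed target experiment, $e_{i,n}\le\frac12\|\Phi_n(\rho_i^{\otimes n})-\sigma_i\|_1$. Part (a) of the next lemma follows the argument of [10].

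**Lemma 2.** *Let $T_1,\dots,T_r$ be arbitrary nonzero subspaces.*

*(a) If $e_{i,n}\le e^{-nE_i}$ for all $i$ along a subsequence, then $\{i:D(\omega\|\rho_i)<E_i\}$ is compatible for every $\omega$.*

*(b) If $T_i\perp T_j$, then $\limsup_n-\frac1n\log(e_{i,n}+e_{j,n})\le\xi_{\rm QCB}(\rho_i,\rho_j)$.*

*Proof.* (a) Call the set $J$. The strong converse, applied to $\Phi_n^*(N_i)$, gives $\operatorname{tr}[N_i\Phi_n(\omega^{\otimes n})]\to0$ along the subsequence for $i\in J$. So $\sum_{i\in J}N_i$ is not positive definite, and its kernel $T_J$ is nonzero.

(b) Apply the Chernoff lower bound to $\Phi_n^*(T_i)$, and use $T_i\le N_j$. ∎

## 4. The decision rule

Assume (GP) throughout this section. Fix $E_1,\dots,E_r>0$, and write $B_i=B(\rho_i,E_i)$ and $S_i=S_n(\rho_i,E_i)$. Assume that

$$
\bigcap_{i\in J}B_i=\emptyset\qquad\text{for every incompatible }J. \tag{4.1}
$$

We shall construct a channel that sends every state supported in $S_i$ *exactly* into $T_i$, for all $i$ at once. The risk is then controlled by (3.2) alone.

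We start from a plug-in rule. For a Hermitian $d\times d$ matrix $H$, let $J(H)=\{i:\operatorname{dist}(H,B_i)\le\eta\}$. By (4.1) and compactness, all the sets $J(H)$ are compatible when $\eta>0$ is small. Choose states $\gamma(H)$ on $\mathbb C^k$, taking finitely many values, such that $\gamma(H)$ has support exactly $T_{J(H)}$. List the values of $(J(H),\gamma(H))$ as $(J_a,\gamma_a)$. This finite list does not depend on $n$.

Consider a fixed informationally complete measurement on each copy, and the resulting unbiased linear estimator $\hat\omega$. Let $M_a$ be the measurement operator of the event $(J(\hat\omega),\gamma(\hat\omega))=(J_a,\gamma_a)$. The $M_a$ are invariant and sum to $\mathbf 1$. If $i\notin J_a$, Hoeffding's inequality shows that $M_a$ is carried by $\{\omega:\operatorname{dist}(\omega,B_i)\ge\eta\}$. By Lemma 1,

$$
\|M_a^{1/2}S_i\|\to0\qquad(i\notin J_a). \tag{4.2}
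$$

We describe a channel by its Choi operator $C$ on $\mathbb C^k\otimes\mathcal H_n$, so that $\Phi(Z)=\operatorname{tr}_2[C(\mathbf 1\otimes Z^{\mathsf T})]$. This map is a channel exactly when $C\ge0$ and $\operatorname{tr}_1C=\mathbf 1$. A bar denotes entrywise conjugation.

**Algorithm 1.**

1. Form $C_0=\sum_a\gamma_a\otimes\bar M_a$, the Choi operator of the plug-in rule.
2. Let $\Pi$ be the projection onto the common kernel of the projections $G_i=N_i\otimes\bar S_i$.
3. With $Y_a=T_{J_a}\otimes\bar M_a$, define for Hermitian $X$ on $\mathcal H_n$
$$
\Lambda(X)=\sum_{a,b}\frac{Y_a(\mathbf 1\otimes X)Y_b}{\operatorname{tr}[T_{J_a}T_{J_b}]} .
$$
4. Solve the linear equation $\operatorname{tr}_1[\Pi(C_0+\Lambda(X))\Pi]=\mathbf 1$ for $X$, and output $C=\Pi(C_0+\Lambda(X))\Pi$.

The denominators in step 3 are positive by (GP)(b). Step 2 removes the amplitudes that lead to wrong outputs, and step 4 restores the normalization. To see that the first of these changes is small, we bound a Gram matrix from below.

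**Lemma 3.** *There is $c>0$ such that, for all large $n$ and all $v_i\in\operatorname{ran}G_i$,*

$$
\Big\|\sum_iv_i\Big\|^2\ge c\sum_i\|v_i\|^2 .
$$

*Consequently $\sum_iG_i\ge c(\mathbf 1-\Pi)$.*

*Proof.* By (GP)(a) there is $c>0$ such that $\|\sum_{i\in J}z_i\|^2\ge2c\sum_{i\in J}\|z_i\|^2$ for all compatible $J$ and $z_i\in T_i^\perp$. Expanding in a basis of $\mathcal H_n$ gives the same inequality for $z_i\in T_i^\perp\otimes\mathcal H_n$.

Normalize $\sum_i\|v_i\|^2=1$, and put $z_{a,i}=(\mathbf 1\otimes\bar M_a^{1/2})v_i$. These vectors lie in $T_i^\perp\otimes\mathcal H_n$. By (4.2), $\|z_{a,i}\|=o(1)$ for $i\notin J_a$, uniformly in the $v_i$. Therefore

$$
\Big\|\sum_iv_i\Big\|^2=\sum_a\Big\|\sum_iz_{a,i}\Big\|^2
\ge2c\sum_a\sum_{i\in J_a}\|z_{a,i}\|^2-o(1)=2c-o(1).
$$

For the last assertion, let $W$ be the map $(v_i)\mapsto\sum_iv_i$ on $\bigoplus_i\operatorname{ran}G_i$. We have shown that $W^*W\ge c$. The operator $WW^*=\sum_iG_i$ has the same nonzero eigenvalues, and its kernel is $\Pi$. ∎

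**Lemma 4.** *For large $n$, Algorithm 1 defines a channel $\Phi_n$ that maps every state supported in $S_i$ to a state supported in $T_i$, for all $i$. Moreover $\|C-C_0\|\to0$.*

*Proof.* If $i\in J_a$, then $G_iY_a=0$. Otherwise $\|G_iY_a\|\to0$ by (4.2). Lemma 3 gives

$$
\|(\mathbf 1-\Pi)Y_a\|^2\le c^{-1}\sum_i\|G_iY_a\|^2\to0 .
$$

Since $C_0=\sum_aY_a(\gamma_a\otimes\mathbf 1)$, it follows that

$$
\|\Pi C_0\Pi-C_0\|\to0,\qquad
\sup_{\|X\|\le1}\|\Pi\Lambda(X)\Pi-\Lambda(X)\|\to0. \tag{4.3}
$$

Now $\operatorname{tr}_1C_0=\mathbf 1$ and $\operatorname{tr}_1\Lambda(X)=\sum_{a,b}\bar M_aX\bar M_b=X$. The partial trace $\operatorname{tr}_1$ increases operator norms by at most the fixed factor $k$. By (4.3), the map $X\mapsto\operatorname{tr}_1[\Pi\Lambda(X)\Pi]$ on Hermitian operators is within $o(1)$ of the identity, and $\|\mathbf 1-\operatorname{tr}_1[\Pi C_0\Pi]\|\to0$. So for large $n$ the equation in step 4 has a unique Hermitian solution, and $\|X\|\to0$. This also gives $\|C-C_0\|\to0$.

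Next we check positivity. As $\gamma_a$ has support $T_{J_a}$, we have $C_0\ge c_1\sum_aY_a$. As $0\le Y_a\le\mathbf 1$,

$$
|\langle v|\Lambda(X)|v\rangle|\le c_2\|X\|\Big(\sum_a\|Y_av\|\Big)^2
\le c_3\|X\|\sum_a\langle v|Y_a|v\rangle .
$$

The positive constants $c_1,c_2,c_3$ do not depend on $n$. Thus $C_0+\Lambda(X)\ge0$ for large $n$, and $C$ defines a channel.

Finally, a state $Z$ supported in $S_i$ satisfies $Z\le S_i$. Hence

$$
\operatorname{tr}[N_i\Phi_n(Z)]=\operatorname{tr}[C(N_i\otimes\bar Z)]\le\operatorname{tr}[CG_i]=0 .\qquad∎
$$

*Proof of Theorem 1.* Under (4.1), split $\rho_i^{\otimes n}$ into the positive operators $\rho_i^{\otimes n}S_i$ and $\rho_i^{\otimes n}(\mathbf 1-S_i)$. Lemma 4 and (3.2) give $e_{i,n}\le e^{-nE_i}$ for large $n$.

If $(E_i)$ satisfies the condition of the theorem, then $(E_i-\varepsilon)$ satisfies (4.1) for every small $\varepsilon>0$. Letting $\varepsilon$ decrease sufficiently slowly with $n$ proves sufficiency. For necessity, fix $\omega$ and apply Lemma 2(a) to $(E_i-\varepsilon)$ with $\varepsilon$ small.

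Now take all $E_i$ equal to $E$. If $E<\xi(\Sigma,T)$, then (4.1) holds. If $E>\xi(\Sigma,T)$, Lemma 2(a) rules out $\max_ie_{i,n}\le e^{-nE}$ along any subsequence. This proves the limit formula. ∎

*Proof of Theorem 2.* Lemma 2(a) bounds the upper limit by $\xi(\Sigma,T)$. Suppose that $T_i\not\subset T_j$, and that channels $\Phi_n$ have error at most $e^{-nE}$ along a subsequence, with $E>0$. The test $\Phi_n^*(N_j)$ has probability at most $e^{-nE}$ under $\rho_j^{\otimes n}$. Under $\rho_i^{\otimes n}$ its probability tends to $\operatorname{tr}[N_j\sigma_i]>0$. The strong converse gives $E\le D(\rho_i\|\rho_j)$.

Conversely, let $E>0$ be smaller than the asserted limit, and take all $E_i=E$. Then (4.1) holds, and $\rho_i\in B_j$ implies $T_i\subset T_j$. Choose $\eta$ so small that the $\eta$-balls about the $\rho_i$ are disjoint and $J(H)=\{j:\rho_i\in B_j\}$ on the $i$th ball. On that ball $T_{J(H)}=T_i$. We may therefore let $\gamma(H)$ be any prescribed state $\gamma^{(i)}$ with support $T_i$ there.

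Let $\tilde\rho_i$ be the normalization of $\rho_i^{\otimes n}S_i$. By (3.2), $\frac12\|\tilde\rho_i-\rho_i^{\otimes n}\|_1\le e^{-nE}$. Consistency of $\hat\omega$ and $\|C-C_0\|\to0$ then imply

$$
\Phi_n(\tilde\rho_i)\to\gamma^{(i)},\qquad i=1,\dots,r. \tag{4.4}
$$

Let $\mathcal A$ be the affine space of $r$-tuples of Hermitian trace-one operators supported in $T_1,\dots,T_r$, respectively. Let $\mathcal C_n\subset\mathcal A$ consist of the tuples $(\Phi(\tilde\rho_i))_i$ produced by channels with the support property of Lemma 4. This set is convex.

Choose a small full-dimensional simplex in $\mathcal A$ with $(\sigma_i)_i$ in its interior. Its vertices are tuples of states with supports $T_i$. By (4.4), $\mathcal C_n$ contains points converging to each vertex. Hence it contains $(\sigma_i)_i$ for large $n$. A channel with $\Phi(\tilde\rho_i)=\sigma_i$ for all $i$ has error at most $e^{-nE}$. ∎

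## 5. Pairs of states

For growing targets, the overlaps of the outputs are exponentially small and must be compared with those of the inputs. We use the following notion.

Let $\rho,\rho'$ be positive semidefinite operators on one space. A triple $(g,p,q)\in(0,1]^3$ is *admissible* for $(\rho,\rho')$ if there are vectors $\phi,\psi$ of norm at most one, in the tensor product of that space with an auxiliary space, whose marginals $\alpha,\beta$ satisfy

$$
p\alpha\le\rho,\qquad q\beta\le\rho',\qquad |\langle\phi|\psi\rangle|\ge g .
$$

Multiplying $\phi$ by a scalar, we can arrange that $\langle\phi|\psi\rangle=g$. We identify the triple with the nonnegative affine function

$$
\ell(s,t)=-\log(g^2p^sq^t)
$$

on $[0,1]^2$. Under tensor products, admissible functions add.

**Lemma 5.** *Let $(g,p,q)$, with function $\ell$, be admissible for two states $(\rho,\rho')$.*

*(a) We have $\ell\ge f_{\rho,\rho'}$.*

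*(b) If $\delta((\rho,\rho'),(\sigma,\sigma'))\le g^2\min(p,q)/25$, then $(g/3,p,q)$ is admissible for $(\sigma,\sigma')$.*

*Proof.* Regard $\phi,\psi$ as matrices, so that $\alpha=\phi\phi^*$ and $\beta=\psi\psi^*$.

(a) Hölder's inequality and $\operatorname{tr}\alpha,\operatorname{tr}\beta\le1$ give

$$
g\le\|\alpha^{1/2}\beta^{1/2}\|_1\le\|\alpha^{s/2}\beta^{t/2}\|_{2/(s+t)} .
$$

By operator monotonicity, $p^s\alpha^s\le\rho^s$ and $q^t\beta^t\le(\rho')^t$. So the last norm is at most $p^{-s/2}q^{-t/2}\|\rho^{s/2}(\rho')^{t/2}\|_{2/(s+t)}$.

(b) Apply a Stinespring isometry of an optimal channel to $\phi$ and $\psi$, and keep the same names. Then $p\phi\phi^*\le\sigma+\Gamma$, where $\Gamma\ge0$ and $\operatorname{tr}\Gamma\le g^2p/25$. Hence $\sqrt p\,\phi=\sigma^{1/2}K_0+\Gamma^{1/2}K_1$ with contractions $K_0,K_1$. This gives $\phi=\phi_0+\phi_1$ with $p\phi_0\phi_0^*\le\sigma$ and $\|\phi_1\|_2\le g/5$. Split $\psi$ in the same way. Then

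$$
|\langle\phi_0|\psi_0\rangle|\ge g-2g/5-g^2/25\ge14g/25,
$$

and both vectors have norm at most $6/5$. Dividing them by $6/5$ proves the claim. ∎

The next decomposition plays the role that Jordan's lemma has in [23].

**Lemma 6.** *Let $S$ and $S'$ be invariant projections that commute with, and lie in the supports of, $\rho^{\otimes n}$ and $\rho'^{\otimes n}$, respectively. Then*

$$
SS'=\sum_bg_bU_b
$$

*with at most $\nu_n^3$ terms. Each $U_b$ is a nonzero invariant partial isometry. The projection $U_bU_b^*\le S$ lies in an eigenspace of $\rho^{\otimes n}$, and $U_b^*U_b\le S'$ lies in an eigenspace of $\rho'^{\otimes n}$. With*

$$
p_b=\operatorname{tr}[\rho^{\otimes n}U_bU_b^*],\qquad q_b=\operatorname{tr}[\rho'^{\otimes n}U_b^*U_b],
$$

*the triple $(g_b,p_b,q_b)$ is admissible for $(\rho^{\otimes n},\rho'^{\otimes n})$.*

*Proof.* An invariant Hermitian operator has at most $\nu_n$ distinct eigenvalues. Split $S$ and $S'$ according to the eigenvalues of the two states. Then split each product of two pieces according to its distinct nonzero singular values. This gives the decomposition.

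Write $U_b=\sum_{l=1}^w|u_l\rangle\langle v_l|$ in terms of singular vectors, so that $\langle u_l|v_l\rangle=g_b$. The vectors $w^{-1/2}\sum_lu_l\otimes e_l$ and $w^{-1/2}\sum_lv_l\otimes e_l$, with $(e_l)$ orthonormal, show admissibility. ∎

For tensor powers, Lemma 5(a) has the following converse.

**Lemma 7.** *Let $\rho,\rho'$ be nonorthogonal states, $f=f_{\rho,\rho'}$ and $\eta>0$. There is a constant $K$ with the following property. Let $n\ge1$, and let finitely many points $x_l\in[0,1]^2$ and numbers $c_l$ satisfy*

$$
n\Big(f\Big(\sum_l\lambda_lx_l\Big)+\eta\Big)+K\le\sum_l\lambda_lc_l
$$

*for all probability vectors $\lambda$. Then some $\ell$ admissible for $(\rho^{\otimes n},\rho'^{\otimes n})$ has $\ell(x_l)\le c_l$ for all $l$.*

*Proof.* Fix $n_0$ with $6\log\nu_{n_0}\le n_0\eta$. Apply Lemma 6 to the support projections at level $n_0$, obtaining admissible functions $\ell_1,\dots,\ell_N$. The $b$th term contributes to $(\rho^{s/2}(\rho')^{t/2})^{\otimes n_0}$ an operator of $2/(s+t)$-norm $g_bp_b^{s/2}q_b^{t/2}$. By the triangle inequality,

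$$
\min_b\ell_b\le n_0(f+\eta)\quad\text{on }[0,1]^2 .
$$

Let $\ell_0$ be admissible for a single copy, and set $K=n_0N\max\ell_0$. For each $\lambda$, the hypothesis gives an index $b$ with

$$
\sum_l\lambda_l\big[(n/n_0)\ell_b(x_l)+K-c_l\big]\le0 .
$$

By the minimax theorem, there is a probability vector $\pi$ with $(n/n_0)\sum_b\pi_b\ell_b(x_l)+K\le c_l$ for every $l$. Take the tensor product of $\lfloor\pi_bn/n_0\rfloor$ copies of the $b$th triple, over all $b$. Use $\ell_0$ on each of the at most $n_0N$ remaining factors. ∎

**Lemma 8.** *If $\rho_i$ and $\rho_j$ are not orthogonal, then*

$$
\sup_{y\in\Delta,\ 0<\lambda\le1}\lambda^{-1}f_{ij}(\lambda y)\ge\xi_{\rm RE}(\{i,j\}).
$$

*Proof.* Call the supremum $E_0$, and suppose that $E_0<E<\xi_{\rm RE}(\{i,j\})$. Then $f_{ij}(\lambda y)\le\lambda E_0$ for $0\le\lambda\le1$. Apply Lemma 7 at the points $(0,0)$, $(1,0)$ and $(0,1)$. For any $\eta>0$ and large $n$, it gives an admissible triple with $g\ge e^{-n\eta}$ and $p,q\ge e^{-n(E_0+2\eta)}$.

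Let $\phi,\psi$ be its vectors, and let $S=S_n(\rho_i,E)$ and $S'=S_n(\rho_j,E)$. By (3.2),

$$
g\le\|SS'\|+\|(\mathbf 1-S)\phi\|+\|(\mathbf 1-S')\psi\|
\le\|SS'\|+2e^{-n(E-E_0-2\eta)/2}.
$$

The sets $B(\rho_i,E)$ and $B(\rho_j,E)$ are disjoint. By Lemma 1, $\|SS'\|$ decays exponentially, at a rate independent of $\eta$. For small $\eta$ this is a contradiction. ∎

## 6. Comparison of product experiments

A linear map prescribed on several subspaces extends to an isometry as soon as it preserves their Gram matrix, a principle used for state transformations in [3]. We reproduce the off-diagonal blocks of the Gram matrix term by term, and then complete the diagonal.

*Proof of Theorem 3(i).* Let $0<E<\zeta(\kappa)$. Write $m=m_n$, $\varepsilon=e^{-nE}$, $S_i=S_n(\rho_i,E)$ and

$$
\sigma_i^+=\sigma_i^{\otimes m}+\varepsilon\sum_{j\ne i}\sigma_j^{\otimes m}.
$$

For $i<j$, decompose $S_iS_j=\sum_bg_bU_b$ by Lemma 6. There are no terms if $\rho_i\perp\rho_j$. By Lemma 5(a), the associated functions satisfy $\ell_b\ge nf_{ij}$.

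*Matching the terms.* We claim that for some $\eta>0$ and all large $n$, each term has a function $\ell_b'$, admissible for $(\sigma_i^+,\sigma_j^+)$, with

$$
\ell_b'\le\ell_b-n\eta/2\quad\text{on }[0,1]^2 . \tag{6.1}
$$

If $\sigma_i\not\perp\sigma_j$, the function

$$
x\mapsto\max_{y\in\Delta,\ 0\le\lambda\le1}
\big[f_{ij}((1-\lambda)x+\lambda y)-(1-\lambda)\kappa h_{ij}(x)-\lambda E\big]
$$

is continuous and positive on the square. Choose $\eta>0$ below its minimum for all such pairs, and below $\xi_{\rm QCB}(\rho_i,\rho_j)-E$ for all pairs with $\sigma_i\perp\sigma_j$.

Suppose first that $\ell_b(1,0)\ge n(E+\eta)$. Since $U_bU_b^*\le S_i$, the definition of $S_i$ and (3.1) give

$$
p_b\ge\varepsilon\operatorname{tr}[\tau_nU_bU_b^*]\ge\varepsilon/\nu_n.
$$

Hence $\ell_b(0,0)\ge n\eta-\log\nu_n$. The triple $(1,\varepsilon,1)$ is admissible for $(\sigma_i^+,\sigma_j^+)$, with both vectors equal to a purification of $\sigma_j^{\otimes m}$. Its function $\ell'_b(s,t)=nEs$ satisfies (6.1) at the four corners, and hence everywhere. The case $\ell_b(0,1)\ge n(E+\eta)$ is symmetric.

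In the remaining case, $\ell_b<n(E+\eta)$ on $\Delta$. This excludes $\sigma_i\perp\sigma_j$. For each $x$, the choice of $\eta$ and the inequality $\ell_b\ge nf_{ij}$ give $y$ and $\lambda$ with

$$
(1-\lambda)\big[\ell_b(x)-n(\kappa h_{ij}(x)+\eta)\big]+\lambda\big[\ell_b(y)-n(E+\eta)\big]\ge0 .
$$

The second bracket is negative, so the first is nonnegative. Thus $\ell_b\ge n(\kappa h_{ij}+\eta)$.

Choose $\eta'>0$ with $\kappa\eta'<\eta/4$, and let $K$ be the constant of Lemma 7 for $(\sigma_i,\sigma_j)$ and $\eta'$. For large $n$,

$$
\ell_b-n\eta/2\ge m(h_{ij}+\eta')+K.
$$

Lemma 7, applied at the four corners, yields (6.1).

*Factoring the terms.* Let $(g',p',q')$ be the triple of $\ell_b'$, with vectors satisfying $\langle\phi|\psi\rangle=g'$. Put $\theta=e^{-n\eta/4}$. Evaluating (6.1) at the corners gives

$$
g_b^2\le\theta^2(g')^2\min(1,p'/p_b)\min(1,q'/q_b).
$$

So we can choose $u,v>0$ with $uvg'=g_b$, $u^2\le\theta\min(1,p'/p_b)$ and $v^2\le\theta\min(1,q'/q_b)$. Define

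$$
A_b=u\,|\phi\rangle\otimes U_b^*,\qquad A_b'=v\,|\psi\rangle\otimes U_b^*U_b .
$$

These operators map $\mathcal H_n$ to the tensor product of the target space with an environment $\mathcal F_b$. They satisfy $A_b^*A_b'=g_bU_b$ and

$$
A_b^*A_b\le\theta S_i,\qquad
\operatorname{tr}_{\mathcal F_b}[A_b\rho_i^{\otimes n}A_b^*]\le\theta\sigma_i^+ .
$$

The same two bounds hold for $A_b'$ with $j$ in place of $i$. Attach $A_b$ to the index $i$ and $A_b'$ to the index $j$.

*Completing the isometry.* Take the environments of all terms of all pairs to be orthogonal subspaces of one space $\mathcal F$. Let $W_i$ be the sum of the operators attached to $i$. Then $W_i^*W_j=S_iS_j$ for $i\ne j$. Each $W_i$ has at most $r\nu_n^3$ summands, so for large $n$

$$
W_i^*W_i\le S_i,\qquad
\Gamma_i:=\operatorname{tr}_{\mathcal F}[W_i\rho_i^{\otimes n}W_i^*]\le\tfrac12\sigma_i^+ .
$$

Let $\chi_i$ purify the normalization of $\sigma_i^+-\Gamma_i$, and set

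$$
V_i=W_i+|\chi_i\rangle\otimes(S_i-W_i^*W_i)^{1/2}.
$$

The second summand is placed in a new orthogonal part of the environment for each $i$. Now $V_i^*V_j=S_iS_j$ for all $i,j$. Hence $\sum_iS_iv_i\mapsto\sum_iV_iv_i$ is a well-defined isometry. Extend it to $\mathcal H_n$, enlarging the environment if needed, and let $\Phi$ be the resulting channel.

The second summand of $V_i$ receives the weight

$$
\operatorname{tr}[\rho_i^{\otimes n}S_i]-\operatorname{tr}\Gamma_i\le\operatorname{tr}[\sigma_i^+-\Gamma_i].
$$

Therefore $\Phi(\rho_i^{\otimes n}S_i)\le\sigma_i^+$. By (3.2), the traceless operator $\Phi(\rho_i^{\otimes n})-\sigma_i^{\otimes m}$ is bounded above by a positive operator of trace at most $r\varepsilon$. It follows that $\delta(\Sigma^{\otimes n},\Sigma'^{\otimes m})\le re^{-nE}$. ∎

*Proof of Theorem 3(ii).* We may assume $\zeta(\kappa)<\infty$. Let $E>\zeta(\kappa)$. Under the last of the alternative assumptions, take also $E<\min_{i<j}\xi_{\rm RE}(\{i,j\})$. By continuity, there are $\kappa_0\in(0,\kappa)$, a pair $i<j$ and a point $x$ with

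$$
E_0:=\zeta_{ij}(x,\kappa_0)<E.
$$

In particular $\rho_i\not\perp\rho_j$. If $\sigma_i\perp\sigma_j$, measuring the support of $\sigma_i^{\otimes m_n}$ gives a binary test. The Chernoff lower bound then shows that the upper limit is at most $E_0$.

Otherwise, (2.2) and continuity at $\lambda=0$ give

$$
f_{ij}((1-\lambda)x+\lambda y)\le(1-\lambda)\kappa_0h_{ij}(x)+\lambda E_0
\qquad(y\in\Delta,\ 0\le\lambda\le1). \tag{6.2}
$$

We check that $h_{ij}(x)>0$. If $h_{ij}(x)=0$, then (6.2) and monotonicity give $f_{ij}(0,0)=h_{ij}(0,0)=0$, so neither experiment satisfies (LI). They also give $f_{ij}(\lambda y)\le\lambda E_0$, so that $\xi_{\rm RE}(\{i,j\})<E$ by Lemma 8. Thus all the alternative assumptions fail.

Choose $\eta>0$ with $2\eta<E-E_0$ and $2\eta<(\kappa-\kappa_0)h_{ij}(x)$. By (6.2), Lemma 7 applies at the points $x$, $(1,0)$ and $(0,1)$. For large $n$ it gives a triple, admissible for $(\rho_i^{\otimes n},\rho_j^{\otimes n})$, with

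$$
\ell(x)\le n(\kappa_0h_{ij}(x)+2\eta),\qquad g^2\min(p,q)\ge e^{-n(E_0+2\eta)} .
$$

Suppose that $\delta(\Sigma^{\otimes n},\Sigma'^{\otimes m_n})\le e^{-nE}$ for infinitely many $n$. For large such $n$, Lemma 5(b) shows that $\ell+\log9$ is admissible for $(\sigma_i^{\otimes m_n},\sigma_j^{\otimes m_n})$. By Lemma 5(a),

$$
m_nh_{ij}(x)\le n(\kappa_0h_{ij}(x)+2\eta)+\log9 .
$$

Dividing by $n$ and passing to the limit contradicts the choice of $\eta$. So the upper limit is at most $E$, and we let $E\downarrow\zeta(\kappa)$. ∎

*Proof of Corollary 1.* In a decision problem, choose any states $\sigma_i$ with supports $T_i$. Then $R_n\le\max_i\|L_i\|\,\delta(\Sigma^{\otimes n},\Sigma')$. Lemma 8 and the monotonicity of $f_{ij}$ give $\zeta(0)\ge\min_{i<j}\xi_{ij}$. Theorem 3(i) with $m_n=1$ therefore gives the lower bound on both exponents.

If the minimum is attained at a pair with $T_i\cap T_j=\{0\}$, Lemma 2 gives the matching upper bound. If $\Sigma$ satisfies (LI), every $\xi_{\rm RE}(\{i,j\})$ is infinite, so a finite minimum is attained at a pair with $T_i\perp T_j$. ∎
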